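\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Rad}{Rad}

\title{Sample Complexity of Convex Stochastic Optimization\\ over Mixed-Integer and Arbitrary Feasible Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many samples are needed to minimize an expected convex Lipschitz loss over a feasible set that is not convex. The norm is Euclidean, the set has diameter at most $R$, and no bound depends on the ambient dimension.
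\begin{enumerate}
\item With $n$ integer variables, the worst-case sample complexity is $\Theta(R^2(n+\log(1/\delta))/\epsilon^2)$. The upper bound holds for any number of continuous variables, any convex constraints and any range of the integer variables.
\item One algorithm, which splits $m$ samples among $O(\log m)$ regularized sample average problems, is minimax optimal up to a factor $O(\log^2 m)$ on every feasible set.
\item A set is learnable if and only if its \emph{midpoint numbers} $N_\gamma$, which are scale-sensitive relatives of the Helly number, are finite. Up to logarithmic factors, the minimax excess risk is at most
$R/\sqrt m+\sup_{\gamma>0}\min\{\gamma,\sqrt{R\gamma\log (N_\gamma)/m}\}$.
This formula is tight for every set once free continuous variables are adjoined to it.
\end{enumerate}
\end{abstract}

\section{Introduction}

Consider the problem
\begin{equation}\label{eq:problem}
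\min_{x\in X}\ F(x):=\E_{f\sim D}[f(x)],
\end{equation}
where the set $X$ is known and the distribution $D$ is seen only through $m$ independent losses drawn from it. The reported solution must lie in $X$. Suppose that the losses are convex and $1$-Lipschitz in the Euclidean norm, and that $X$ has diameter at most $R$. If $X$ is convex, then $O(R^2\log(1/\delta)/\epsilon^2)$ samples give an $\epsilon$-optimal point with probability $1-\delta$, in every dimension \cite{NJLS,SSSS09}.

Cheng, Zheng, Molinaro and Basu \cite{CZMB} asked how many more samples integer variables require. They found tight rates for Lipschitz losses that may be nonconvex, and for smooth, strongly convex losses on the integer points of a box. With nonconvex losses, the continuous problem in dimension $d$ already needs order $R^2d/\epsilon^2$ samples, which hides the cost of integrality. Convex Lipschitz losses expose that cost, because continuous variables alone cost nothing.

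The usual tools do not settle this case. Uniform convergence and empirical risk minimization (ERM) need a number of samples linear in the dimension, even for convex $X$ \cite{Feldman}. The dimension-free methods rely on averaging or on the stability of a regularized minimizer, and both arguments use the convexity of $X$. We answer the question for mixed-integer sets, and then identify the property of a general feasible set that makes \eqref{eq:problem} statistically hard.

\begin{table}[ht]
\centering
\caption{Convex $1$-Lipschitz losses. Here $m^\star$ is the sample complexity and $r_m$ is the minimax excess risk. The quantities $b_m$ and $\psi_m$ are defined in \eqref{eq:rb} and \eqref{eq:psi}, and $\widetilde\Theta$ hides powers of $\log m$.}
\smallskip
\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{@{}lll@{}}
\toprule
Feasible set & Bound & Source\\
\midrule
convex & $m^\star=O\big(\frac{R^2}{\epsilon^2}\log\frac1\delta\big)$ & \cite{NJLS,SSSS09}\\
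$n$ integer, $d$ continuous variables & $m^\star=O\big(\frac{R^2}{\epsilon^2}(n+d+\log\frac1\delta)\big)$ & \cite{CZMB}\\
\midrule
$n$ integer variables, any $d$ & $m^\star=\Theta\big(\frac{R^2}{\epsilon^2}(n+\log\frac1\delta)\big)$ in the worst case & Theorem~\ref{thm:mi}\\
every $X$ & $r_m=\widetilde\Theta(b_m)$ & Theorem~\ref{thm:bias}\\
every $X$ & $r_m\to0$ iff all $N_\gamma(X)$ are finite & Theorem~\ref{thm:learnable}\\
every $Y\times(\text{ball})$ & $r_m=\widetilde\Theta(\psi_m(Y))$ & Theorem~\ref{thm:formula}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions and relation to earlier work}

\paragraph{The cost of integer variables.}
Each integer variable costs $O(R^2/\epsilon^2)$ samples, and continuous variables remain free however they are coupled to the integer ones. We know of two earlier upper bounds. The one in \cite{CZMB} charges for every continuous variable. The other is folklore: run stochastic gradient descent for each feasible integer assignment, then compare the results on fresh data. It pays the logarithm of the number of assignments. This is the right rate for binary variables, but it is $n\log U$ for variables of range $U$, and it is infinite for unbounded auxiliary variables. Theorem~\ref{thm:mi} has no dependence on the range, and its algorithm solves only $O(\log(R/\epsilon))$ deterministic problems. By contrast, the oracle complexity of mixed-integer convex optimization is exponential in $n$ \cite{BJKM}.

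\paragraph{From optimal values to optimal solutions.}
The minimizer of the sample average can be poor even when its minimum value is accurate. We show that accuracy of the value is nevertheless all that learning requires. A short sequence of proximal steps turns it into a good solution, on any feasible set. We also prove that no algorithm can beat the worst-case bias of the value by more than a constant factor (Theorem~\ref{thm:bias}).

\paragraph{A geometric formula.}
The midpoint number $N_\gamma(X)$ is the largest number of points of $X$ such that the convex hull of their pairwise midpoints stays at distance $\gamma$ from $X$. These numbers characterize learnability (Theorem~\ref{thm:learnable}). When the decision consists of a point of an arbitrary set $Y$ together with free continuous variables, they determine the minimax risk at every sample size, up to logarithms (Theorem~\ref{thm:formula}). We know of no earlier characterization of the feasible sets over which convex Lipschitz losses can be learned.

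\paragraph{Related work.}
Sample average approximation over finite sets is analyzed in \cite{KSH}, and the bias of its optimal value in \cite{MMW}. The limits of ERM over convex sets are studied in \cite{SSSS09,Feldman,CLY,BL}. Shalev-Shwartz et al.\ \cite{SSSS10} showed that learnability forces the empirical optimal value to converge, with a polynomial loss in the rate. The lower bound of Theorem~\ref{thm:bias} is a version of this that loses only constants. For linear losses with Gaussian noise, Yang and Yuan \cite{YY} identify the minimax risk with the Gaussian width.

Parity arguments for integer Helly numbers go back to Doignon \cite{Doignon} and Hoffman \cite{Hoffman}. The bound $N_\gamma\le2^n$ for mixed-integer sets follows from the midpoint lemma of Lubin, Vielma and Zadik \cite{LVZ}. Helly numbers also govern scenario programs \cite{DLOR} and proper binary classification \cite{BHMZ}. The classical mixed-integer Helly number is $2^n(d+1)$, so it does not give dimension-free bounds.

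We use several known ideas. Proximal steps with doubling weights appear, for convex sets, in \cite{AZ,FKT}. Moreau envelopes serve as potentials in \cite{DD}, and the convex function that we build from an envelope is of the type used by Asplund \cite{Asplund}. Merging probability mass into barycenters is the fusion operation of Elton and Hill \cite{EH}. Carmon, Livni and Yehudayoff \cite{CLY} split a convex loss into a tangent and a nonnegative remainder of small variance, and we apply that splitting at many points and scales. Our hard instances combine Feldman's losses \cite{Feldman} with the hidden-center test of \cite{CZMB}.

\section{Preliminaries}\label{sec:prelim}

Let $\HH$ be a separable real Hilbert space, for instance $\R^d$. Let $X\subseteq\HH$ be nonempty, with diameter at most $R$. A \emph{loss} is a convex $1$-Lipschitz function $f:\HH\to\R$. We allow every distribution $D$ on losses under which $f(x)$ is measurable and integrable for each $x$. For a sample $S=(f_1,\dots,f_m)\sim D^m$, put $F_S=\frac1m\sum_if_i$, and put $F^\star=\inf_XF$. The letters $c,C$ denote positive absolute constants.

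An algorithm is a measurable map $A$ from samples to $X$. As in \cite{CZMB}, $m_X^\star(\epsilon,\delta)$ is the least $m$ for which some algorithm satisfies $F(A(S))\le F^\star+\epsilon$ with probability at least $1-\delta$ under every $D$. The \emph{minimax excess risk} and the worst-case \emph{bias} are
\begin{equation}\label{eq:rb}
r_m(X):=\inf_A\sup_D\big(\E F(A(S))-F^\star\big),\qquad
b_m(X):=\sup_D\big(F^\star-\E\inf_XF_S\big).
\end{equation}
All infima over $X$ may be taken over a countable dense subset, so they are measurable.

\begin{definition}
For $\gamma\ge0$, the \emph{splitting number} $h_\gamma(X)$ is the least $h$ with the following property. Every finitely valued random point $x$ of $X$ can be coupled with a label $J$, taking at most $h$ values, so that
\[
\E\,\dist\big(\E[x\mid J],X\big)\le\gamma .
\]
If there is no such $h$, then $h_\gamma(X)=\infty$.
\end{definition}

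A label can always be generated from $x$ using fresh randomness. Convex sets have $h_0=1$.

\paragraph{The algorithm.}
Fix $x_0\in X$, a weight $\lambda_0>0$, a tolerance $\eta>0$ and batch sizes $m_0,\dots,m_{K-1}$. Put $\lambda_k=2^k\lambda_0$. For $k=0,\dots,K-1$, draw a fresh sample $S_k$ of size $m_k$, and let $x_{k+1}\in X$ be an $\eta$-approximate solution of
\begin{equation}\label{eq:alg}
\min_{x\in X}\ F_{S_k}(x)+5\lambda_k\|x-x_k\|^2 .
\end{equation}
The output is $x_K$. Any measurable choice of approximate solutions is allowed, such as the first one in a fixed dense sequence.

\section{Convex Stochastic Optimization over a Mixed-Integer Set}\label{sec:mi}

We say that $X$ \emph{has $n$ integer variables} if
\[
X=\{x\in\HH:\ (x,y)\in\mathcal C\text{ for some }y\in\Z^n\}
\]
for some convex set $\mathcal C\subseteq\HH\times\R^n$. This includes the intersection of any convex set with $\Z^n\times\R^d$. It also includes extended formulations, whose auxiliary variables may be unbounded and do not count toward $R$.

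\begin{theorem}\label{thm:mi}
Let $X$ have $n$ integer variables. For $0<\epsilon\le R$ and $0<\delta\le1/4$,
\[
m_X^\star(\epsilon,\delta)\le C\,\frac{R^2}{\epsilon^2}\Big(n+\log\frac1\delta\Big).
\]
Algorithm \eqref{eq:alg} attains this bound with $K=\lceil2\log_2(2R/\epsilon)\rceil$. Moreover, for every $n\ge1$ and $R>0$ there is such a set $X$ with
\[
m_X^\star(\epsilon,\delta)\ge c\,\frac{R^2}{\epsilon^2}\Big(n+\log\frac1\delta\Big)
\qquad\text{for all }0<\epsilon\le R/32,\ 0<\delta\le1/4 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:mi}. The upper bound has two steps. The first concerns optimal values. A parity argument gives $h_0(X)\le2^n$, so the law of an empirical minimizer splits into at most $2^n$ parts with feasible means. We replace each loss by its tangents at these means. Only $2^n$ values and $2^n$ gradients then have to concentrate, which happens at a dimension-free rate.

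The second step passes from values to solutions. The first step remains valid after a fixed convex function is added to every loss, even one that depends on the unknown $F$. We add a quadratic minus a Moreau envelope of $F$, which is convex and rewards points far from all good solutions. Since the optimal value stays accurate, the solution of \eqref{eq:alg} must lie near a good point. Later stages reduce this distance geometrically.

\begin{remark}
The upper bound holds for any set with $h_0(X)\le2^n$. The diameter is used only to bound the distance from $x_0$ to a competitor. For unbounded $X$, the output therefore competes with all feasible points within distance $R$ of $x_0$. Each problem \eqref{eq:alg} is a mixed-integer convex program, and we make no claim about the time needed to solve it.
\end{remark}

\section{A Nearly Optimal Algorithm for Every Feasible Set}\label{sec:bias}

The second step above uses no structure of $X$. It gives the following comparison, proved in Appendix~\ref{app:bias}.

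\begin{theorem}\label{thm:bias}
Let $X$ be any set of diameter $R\in(0,\infty)$, and let $m\ge2$. Run \eqref{eq:alg} with $K=\lceil\log_2m\rceil$, $m_k=\lfloor m/K\rfloor$, $\lambda_0=1/(R\sqrt m)$ and $\eta=R/(K\sqrt m)$. Then
\[
c\,b_m(X)\ \le\ r_m(X)\ \le\ \sup_D\big(\E F(x_K)-F^\star\big)\ \le\ C\log^2(m)\,b_m(X).
\]
\end{theorem}

The parameters depend only on $m$ and $R$, so the algorithm adapts to the geometry of $X$. The theorem fails for ERM: on an infinite-dimensional ball, $b_m=O(R/\sqrt m)$ but ERM need not be consistent \cite{SSSS09}.

For the lower bound, we draw $Cm$ losses from a distribution with large bias and give them random weights. The weighted collection becomes the unknown distribution. Its optimum exploits the noise in all $Cm$ losses, while an algorithm can exploit only the small part that it observes.

\section{Convex Stochastic Optimization over an Arbitrary Set}\label{sec:geo}

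We now express the risk through the geometry of $X$. Proofs are in Appendix~\ref{app:geo}.

\begin{definition}
For $\gamma>0$, points $x_1,\dots,x_N\in X$ are \emph{$\gamma$-independent} if every point of
\[
\conv\Big\{\frac{x_i+x_j}2:\ i<j\Big\}=\Big\{\sum_iw_ix_i:\ 0\le w_i\le\frac12,\ \sum_iw_i=1\Big\}
\]
is at distance at least $\gamma$ from $X$. The \emph{midpoint number} $N_\gamma(X)\in[1,\infty]$ is the supremum of the sizes of $\gamma$-independent families.
\end{definition}

By the pigeonhole principle, $N_\gamma\le h$ for a union of $h$ convex sets, and $N_\gamma\le2^n$ for a set with $n$ integer variables. For the unit sphere of $\ell_2$, orthonormal vectors show that $N_{1/4}=\infty$.

\begin{theorem}\label{thm:learnable}
For every bounded set $X$, we have $r_m(X)\to0$ if and only if $N_\gamma(X)<\infty$ for all $\gamma>0$.
\end{theorem}

\begin{remark}
A learnable set need not be close to a finite union of convex sets. Let $X\subset\ell_2$ consist of the unit vectors $e_i$ and the convex set $\{x\ge0:\sum_ix_i\le1,\ \max_ix_i\le\frac12\}$. Among any three points of $X$, two have a feasible midpoint, so $N_\gamma\le2$. But a convex set containing $e_i\ne e_j$ also contains $\frac34e_i+\frac14e_j$, which is at distance $\frac14$ from $X$. Enumerating convex pieces therefore cannot prove Theorem~\ref{thm:learnable}.
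\end{remark}

The quantitative statement uses
\begin{equation}\label{eq:psi}
\psi_m(X):=\frac R{\sqrt m}+\sup_{\gamma>0}\ \min\Big\{\gamma,\ \sqrt{\frac{R\,\gamma\log N_\gamma(X)}m}\Big\}.
\end{equation}

\begin{theorem}\label{thm:formula}
For every set $X$ of diameter at most $R$ and every $m\ge2$,
\[
r_m(X)\le C\log^5(m)\,\psi_m(X).
\]
Moreover, let $B$ be the ball of radius $R$ in $\ell_2$. For every nonempty set $Y$ of diameter at most $R$,
\[
c\,\psi_m(Y)\ \le\ r_m(Y\times B)\ \le\ C\log^5(m)\,\psi_m(Y).
\]
\end{theorem}

Thus, up to logarithms, $N$ points that are independent at scale $\gamma$ cost $R\gamma\log(N)/\epsilon^2$ samples for accuracies $\epsilon$ below $\gamma$. Beyond the convex rate, there is no other source of difficulty.

For the upper bound, we first show that small midpoint numbers imply small splitting numbers. We then approximate each loss from below by tangents, using a splitting at every dyadic scale $\gamma$. The correction at scale $\gamma$ is nonnegative and at most $2R$, and its mean is effectively $O(\gamma)$. Its variance is therefore $O(R\gamma)$. For the lower bound, the continuous variables move the independent points a distance $R$ apart. Each point can then carry a loss of order $R$ that occurs with probability of order $\gamma/R$.

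\begin{example}[Infinitely many binary variables]
Let $Y=\prod_{i\ge1}\{0,i^{-s}\}$ with $s>1/2$. Constants here depend on $s$. Among $2^n+1$ points of $Y$, two agree in the first $n$ coordinates, and their midpoint is within $O(n^{1/2-s})$ of $Y$. Conversely, place a code of size at least $e^{n/8}$ and Hamming distance at least $n/4$ on coordinates $n+1,\dots,2n$. A binary vector is at distance less than $n/8$ from at most one codeword, so the codewords are $\frac{\sqrt n}{16}(2n)^{-s}$-independent. Hence $\log N_\gamma=\Theta(\gamma^{-2/(2s-1)})$ as $\gamma\to0$, and
\[
r_m(Y\times B)=\widetilde\Theta\Big(m^{-\min\{\frac12,\ \frac{2s-1}{2s+1}\}}\Big).
\]
The convex exponent survives exactly when $s\ge3/2$, and every exponent in $(0,\frac12]$ occurs.
\end{example}

We do not know whether the logarithms in Theorems~\ref{thm:bias} and~\ref{thm:formula} can be removed. For sets that are not of the form $Y\times B$, we claim \eqref{eq:psi} only as an upper bound, and our two-sided estimate is Theorem~\ref{thm:bias}.

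\appendix

\section{Probabilistic tools}

Write $Pg=\E_{f\sim D}g(f)$ and $P_mg=\frac1m\sum_ig(f_i)$. For a finite class $\mathcal G$, let $\Rad(\mathcal G)=\E\max_{g\in\mathcal G}\frac1m\sum_i\sigma_ig(f_i)$, where the $\sigma_i$ are independent uniform signs. The following facts are standard.

\begin{lemma}\label{lem:tools}
\begin{enumerate}
\item[(a)] For probability measures $Q,Q'$ and an event $E$, $\KL(Q\|Q')\ge Q(E)\log\frac1{Q'(E)}-\log2$. Also $\KL(\mathrm{Bern}(a)\|\mathrm{Bern}(b))\le\frac{(a-b)^2}{b(1-b)}$.
\item[(b)] (Hoeffding; Pinelis \cite{Pinelis}.) The average of $m$ i.i.d.\ variables in $[-a,a]$ exceeds its mean by $s$ with probability at most $e^{-ms^2/(2a^2)}$. The average of $m$ independent centered vectors in $\HH$ of norm at most $a$ has norm at least $s$ with probability at most $2e^{-ms^2/(2a^2)}$.
\item[(c)] (Contraction \cite{LT}.) The classes $\{\max(g,g')\}$ and $\{g-g'\}$, with $g\in\mathcal G$ and $g'\in\mathcal G'$, each have Rademacher average at most $\Rad(\mathcal G)+\Rad(\mathcal G')$.
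\item[(d)] (Talagrand's inequality \cite[Theorem 2.1]{BBM}.) If all $g\in\mathcal G$ satisfy $0\le g\le a$ and $Pg\le v$, then with probability at least $1-e^{-u}$,
\[
\max_{g\in\mathcal G}(P-P_m)g\le4\Rad(\mathcal G)+\sqrt{2avu/m}+2au/m .
\]
\end{enumerate}
\end{lemma}

We write $\nabla f(u)$ for the subgradient of least norm of $f$ at $u$. Its norm is at most $1$. It is measurable in $f$, being the limit of the gradients of the Moreau envelopes of $f$.

\section{Proofs for mixed-integer sets}\label{app:mi}

\subsection{One proximal step}

In this subsection $X$ is arbitrary. Our potential is the envelope
\[
M_\lambda(x):=\inf_{y\in X}\big\{F(y)+6\lambda\|y-x\|^2\big\}.
\]

\begin{lemma}\label{lem:step}
Fix $D$, $z\in X$ and $\lambda>0$. There is a convex $3$-Lipschitz function $\varphi$, not depending on the sample, with the following property. For a sample $S$, put $\xi=F_S(z)-F(z)$ and
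\begin{align*}
\zeta^+&=\inf_X\big\{F_S+5\lambda\|\cdot-z\|^2\big\}-\xi-M_\lambda(z),\\
\zeta^-&=\inf_X\{F+\varphi\}+\xi-\inf_X\big\{F_S+\varphi+\lambda\|\cdot-z\|^2\big\}.
\end{align*}
Then every $\eta$-approximate minimizer $\hat x$ of $F_S+5\lambda\|\cdot-z\|^2$ over $X$ satisfies
\[
M_{2\lambda}(\hat x)\le M_\lambda(z)+3(\zeta^++\zeta^-+\eta).
\]
\end{lemma}

\begin{proof}
Translate so that $z=0$, and subtract a constant so that $F(0)=0$. Put $\rho=3/(8\lambda)$ and
\[
\varphi(x)=\max\Big\{2\|x\|-\rho,\ \sup_{y\in X,\ \|y\|\le\rho}\Big[8\lambda\langle x,y\rangle-4\lambda\|y\|^2-\tfrac13F(y)\Big]\Big\}.
\]
This function is convex and $3$-Lipschitz. We claim that for all $x\in X$,
\begin{equation}\label{eq:tilt}
\varphi(x)\le4\lambda\|x\|^2-\tfrac13M_{2\lambda}(x),\qquad F(x)+\varphi(x)\ge\tfrac23M_\lambda(0).
\end{equation}

The expression in square brackets equals $4\lambda\|x\|^2-\frac13\big(F(y)+12\lambda\|x-y\|^2\big)$, so it obeys the first bound. For the other term of $\varphi$, note that $M_{2\lambda}(x)\le F(x)\le\|x\|$. Also $2t-\rho\le4\lambda t^2-t/3$ for all $t$, because the discriminant $49/9-16\lambda\rho$ is negative. This proves the first bound.

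If $\|x\|\le\rho$, taking $y=x$ gives $F(x)+\varphi(x)\ge\frac23\big(F(x)+6\lambda\|x\|^2\big)\ge\frac23M_\lambda(0)$. If $\|x\|>\rho$, then $F(x)+\varphi(x)\ge\|x\|-\rho>0$, while $M_\lambda(0)\le F(0)=0$. This proves the second bound.

Using both bounds,
\begin{align*}
\tfrac13M_{2\lambda}(\hat x)
&\le\big[F_S(\hat x)+5\lambda\|\hat x\|^2\big]-\big[F_S(\hat x)+\varphi(\hat x)+\lambda\|\hat x\|^2\big]\\
&\le\big[M_\lambda(0)+\xi+\zeta^++\eta\big]-\big[\tfrac23M_\lambda(0)+\xi-\zeta^-\big].\qedhere
\end{align*}
\end{proof}

Apply the lemma at stage $k$, conditionally on the earlier stages, with $z=x_k$ and $\lambda=\lambda_k$. At the start, $M_{\lambda_0}(x_0)\le F^\star+6\lambda_0R^2$. At the end, the Lipschitz property gives $M_\lambda(x)\ge F(x)+\inf_t(6\lambda t^2-t)=F(x)-1/(24\lambda)$. Hence
\begin{equation}\label{eq:telescope}
F(x_K)-F^\star\le6\lambda_0R^2+\frac1{24\lambda_K}+3\sum_{k<K}(\zeta_k^++\zeta_k^-+\eta).
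\end{equation}
We have $\E\xi=0$, and $\E\zeta_k^+\le0$ because the mean of an infimum is at most the infimum of the means. Since $(f+\varphi)/4$ is again a loss, $\E\zeta_k^-\le4b_{m_k}(X)$. Therefore
\begin{equation}\label{eq:expected}
\E F(x_K)-F^\star\le6\lambda_0R^2+\frac1{24\lambda_K}+3K\eta+12\sum_{k<K}b_{m_k}(X).
\end{equation}

\subsection{Splittings and optimal values}

\begin{lemma}\label{lem:parity}
If $X$ has $n$ integer variables, then $h_0(X)\le2^n$.
\end{lemma}

\begin{proof}
Let $x$ be a finitely valued random point of $X$, and choose $y=y(x)\in\Z^n$ with $(x,y)\in\mathcal C$. Let $\Lambda$ be the finite set of integer points in the convex hull of the values of $y$. Consider all couplings of $x$ with a $\Lambda$-valued label $J$ such that $\E[y\mid J]=J$. Their joint laws form a polytope, which is nonempty because $J=y$ is allowed. Choose one that minimizes $\E\|J\|^2$.

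Suppose that two values $a\ne a'$ of positive probability are congruent modulo $2$. Using fresh randomness, move the same small probability from each of the events $\{J=a\}$ and $\{J=a'\}$ to the label $(a+a')/2\in\Lambda$. This preserves $\E[y\mid J]=J$ and lowers $\E\|J\|^2$, a contradiction. So $J$ takes at most $2^n$ values. By convexity $(\E[x\mid J],J)=\E[(x,y)\mid J]\in\mathcal C$, and hence $\E[x\mid J]\in X$.
\end{proof}

\begin{lemma}\label{lem:value}
Suppose that $h_0(X)\le h$. Fix $D$, $z\in X$, $\lambda>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$,
\[
F^\star+F_S(z)-F(z)-\inf_X\big\{F_S+\lambda\|\cdot-z\|^2\big\}\le\frac{4\log(4eh/\delta)}{\lambda m}.
\]
\end{lemma}

\begin{proof}
Translate so that $z=0$, and replace each $f$ by $f-f(0)$. The left side is unchanged. Call the right side $t$, and suppose that the claim fails. Then there is a finite set $X'\subseteq X$ such that the event
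\[
E=\Big\{\min_{X'}\big(F_S+\lambda\|\cdot\|^2\big)<F^\star-t\Big\}
\]
has probability more than $\delta$. Let $x=x(S)$ be a minimizer over $X'$. Apply the definition of $h_0$ to the law of $x$ \emph{conditioned on $E$}. This gives a label $J$ and at most $h$ points $u_j=\E[x\mid E,J=j]$ in the closure of $X$. These points are not random, and $F(u_j)\ge F^\star$.

Let $g_j=\E_f\nabla f(u_j)$, and let $\hat g_j$ be the corresponding sample average. Let $Z$ be the largest of the numbers $\|\hat g_j-g_j\|$ and $|F_S(u_j)-F(u_j)|/\|u_j\|$, with $0/0=0$. Lemma~\ref{lem:tools}(b) gives $\Prob(Z^2\ge s)\le4he^{-ms/8}$, so
\[
\E[Z^2\mid E]\le\int_0^\infty\min\Big\{1,\frac{4h}\delta e^{-ms/8}\Big\}ds=\frac8m\log\frac{4eh}\delta=2\lambda t.
\]
By convexity of the losses,
\[
F_S(x)\ge F_S(u_J)+\langle\hat g_J,x-u_J\rangle\ge F^\star+\langle g_J,x-u_J\rangle-Z\|u_J\|-Z\|x-u_J\|.
\]
Given $E$, the inner product $\langle g_J,x-u_J\rangle$ has mean zero, and $\|x\|^2$ has the same mean as $\|u_J\|^2+\|x-u_J\|^2$. Using $\lambda s^2-Zs\ge-Z^2/(4\lambda)$ twice, we obtain
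\[
\E\big[F_S(x)+\lambda\|x\|^2\bigm|E\big]\ge F^\star-\frac{\E[Z^2\mid E]}{2\lambda}\ge F^\star-t.
\]
This contradicts the definition of $E$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mi}}

\emph{Upper bound.} Put $h=2^n$, $T=\log(16eh/\delta)$ and $\delta_k=\delta2^{-k-2}$, so that $\log(4eh/\delta_k)\le(k+1)T$. Choose
\[
\lambda_0=\frac\epsilon{24R^2},\qquad\eta=\frac\epsilon{24K},\qquad m_k=\Big\lceil\frac{1600(k+1)^3T}{\lambda_k\epsilon}\Big\rceil .
\]
Condition on the stages before stage $k$. Apply Lemmas~\ref{lem:parity} and~\ref{lem:value} to the losses $(f+\varphi)/4$ with weight $\lambda_k/4$. With probability at least $1-\delta_k$,
\[
\zeta_k^-\le\frac{64(k+1)T}{\lambda_km_k}.
\]
Next fix $y\in X$ within $\eta$ of the infimum defining $M_{\lambda_k}(x_k)$, and put $s=\|y-x_k\|$. Hoeffding's inequality for $f(y)-f(x_k)$ gives, with probability at least $1-\delta_k$,
\[
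\zeta_k^+\le\eta+s\sqrt{\frac{2\log(1/\delta_k)}{m_k}}-\lambda_ks^2\le\eta+\frac{(k+1)T}{2\lambda_km_k}.
\]
Since $\sum_k2\delta_k\le\delta$, inequality \eqref{eq:telescope} shows that with probability at least $1-\delta$,
\[
F(x_K)-F^\star\le\frac\epsilon4+\frac\epsilon4+6K\eta+\frac{194\,\epsilon}{1600}\sum_{k\ge0}\frac1{(k+1)^2}\le\epsilon .
\]
The number of samples is at most $K+C(R^2T/\epsilon^2)\sum_k(k+1)^32^{-k}=O(R^2T/\epsilon^2)$.

\smallskip
\emph{Lower bound.} Put $\rho=R/2$. By the Gilbert--Varshamov bound, there is a set $X\subseteq\{\pm\rho/\sqrt n\}^n$ with $|X|\ge e^{n/8}$ whose distinct elements have inner product at most $\rho^2/2$. Every subset of $\{0,1\}^n$ is the set of integer points of its convex hull, so $X$ has $n$ integer variables. For $V\subseteq X$, the loss
\[
f_V(x)=\max\Big\{0,\ \max_{w\in V}\ \langle w,x\rangle/\rho-\rho/2\Big\}
\]
equals $\rho/2$ on $V$ and $0$ on $X\setminus V$.

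Under $D_0$, let $V$ contain each point independently with probability $1/2$. Under $D_u$, lower the probability of $u\in X$ by $\alpha=8\epsilon/R\le1/4$. Every other point then has excess risk $2\epsilon$, so a successful algorithm outputs $u$ with probability at least $1-\delta$.

We have $\KL(D_u\|D_0)\le4\alpha^2$ and $\KL(D_u\|D_{u'})\le10\alpha^2$. Apply Lemma~\ref{lem:tools}(a) to the event that the output is $u$. Comparing $D_u$ with $D_{u'}$ gives
\[
10\alpha^2m\ge\tfrac34\log(1/\delta)-\log2\ge\tfrac14\log(1/\delta).
\]
Under $D_0$, some $u$ is output with probability at most $1/|X|$, which gives $4\alpha^2m\ge\frac34\log|X|-\log2$. Together these inequalities imply $\alpha^2m\ge c(n+\log(1/\delta))$. \qed

\section{Proofs for the comparison of risk and bias}\label{app:bias}

\subsection{Two lemmas on the bias}

Write $b_m(D)=F^\star-\E\inf_XF_S\ge0$ for the bias of one distribution.

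\begin{lemma}\label{lem:regular}
Let $X$ have diameter $R$. Then $b_m(X)$ is nonincreasing in $m$, $b_m(X)\ge cR/\sqrt m$, and $b_{km}(X)\ge b_m(X)/(4k)$ for every integer $k\ge1$.
\end{lemma}

\begin{proof}
A sample average is the mean of its leave-one-out averages, so $b_m(D)$ is nonincreasing \cite{MMW}. For the second claim, take $f=\pm\langle v,\cdot\rangle$ with a fair sign, where $X$ has width at least $R/2$ in the unit direction $v$, and apply Khintchine's inequality.

For the third, let $D'$ draw from $D$ with probability $p=1/(2k)$, and return the zero loss otherwise. With $N\sim\mathrm{Bin}(km,p)$,
\[
b_{km}(D')=\E\Big[\frac N{km}\,b_N(D)\Big]\ge b_m(D)\,\E\Big[\frac N{km}\mathbf 1_{N\le m}\Big]=b_m(D)\,p\,\Prob\big(\mathrm{Bin}(km-1,p)<m\big).
\]
The last probability is at least $1/2$ by Markov's inequality.
\end{proof}

\begin{lemma}\label{lem:prior}
Let $C_0=\lceil16e^{16}\rceil$. Then $r_k(X)\ge\frac12b_{C_0k}(X)$ for every $k\ge1$.
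\end{lemma}

\begin{proof}
Fix $D$, put $m=C_0k$, and draw $f_1,\dots,f_m$ independently from $D$. For $w\in\R^m$ let
\[
\Psi(w)=F^\star-\E\inf_X\Big\{F+\sum_iw_i(f_i-F)\Big\}.
\]
The function $\Psi$ is convex and $\Psi(0)=0$. By Jensen's inequality, it is minimized along each coordinate at $w_i=0$. So it is nonnegative and coordinatewise nondecreasing on $\R_+^m$.

Let $\pi$ be independent of the $f_i$ and uniform on the probability simplex. Take $\sum_i\pi_i\delta_{f_i}$ as the unknown distribution. Its optimal value has mean $F^\star-\E\Psi(\pi)$. An algorithm receives the losses at $k$ indices drawn from $\pi$. Let $N_i$ count the occurrences of $i$. By the standard properties of the Dirichlet law, $N$ is uniform on the nonnegative integer vectors of sum $k$, and $\pi_i$ has posterior mean $(1+N_i)/(m+k)$.

Given the indices and the observed losses, the population objective therefore has conditional mean
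\[
F+\sum_{i:\,N_i\ge1}\frac{1+N_i}{m+k}\,(f_i-F).
\]
The $i$th coefficient is at most $2N_i/m$. Hence every algorithm has average excess risk at least
\[
\E\Psi(\pi)-\E\Psi(2N/m).
\]
Convexity gives $\E\Psi(\pi)\ge\Psi(\E\pi)=b_m(D)$. It remains to show that $\E\Psi(2N/m)\le\frac12\E\Psi(\pi)$.

We use a different coupling of the two marginal laws. Let $w_1,\dots,w_m$ be independent standard exponential variables with sum $W$. Then $w/W$ has the law of $\pi$. Put $G_i=\lfloor w_i/16\rfloor$ and $T=\sum_iG_i$. The number of $i$ with $G_i\ge1$ is binomial with mean at least $16k$. By Chebyshev's inequality, the event $E=\{T\ge k,\ W\le2m\}$ has probability at least $1/2$.

The $G_i$ are i.i.d.\ geometric and independent of the remainders $w_i-16G_i$. The event $E$ depends only on $T$ and these remainders. Given $E$ and $T$, the vector $G$ is thus uniform on the nonnegative integer vectors of sum $T$. This is the law of the counts of $T$ draws from $\pi$. Keep $k$ of these $T$ units uniformly at random. By exchangeability, the resulting vector $N'\le G$ has the law of $N$, conditionally on $E$. On $E$ we have $2N'/m\le w/(8m)\le w/(4W)$. Therefore
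\[
\tfrac12\,\E\Psi(2N/m)\le\E\big[\mathbf 1_E\Psi(2N'/m)\big]\le\E\Psi(\pi/4)\le\tfrac14\,\E\Psi(\pi).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bias}}

Lemmas~\ref{lem:prior} and~\ref{lem:regular} give $r_m\ge\frac12b_{C_0m}\ge b_m/(8C_0)$. For the upper bound, note that $\lambda_K\ge\sqrt m/R$. By \eqref{eq:expected}, the expected excess risk is at most $10R/\sqrt m+12Kb_{\lfloor m/K\rfloor}$. Since $2K\lfloor m/K\rfloor\ge m$, Lemma~\ref{lem:regular} gives $b_{\lfloor m/K\rfloor}\le8Kb_m$. It also gives $R/\sqrt m\le Cb_m$. \qed

\section{Proofs for arbitrary feasible sets}\label{app:geo}

\subsection{From midpoints to splittings}

\begin{lemma}\label{lem:merge}
Let $L\ge1$ be an integer and let $\gamma\ge R2^{-L}$. Then $h_{110L\gamma}(X)\le(2LN_\gamma(X))^{44L}$.
\end{lemma}

\begin{proof}
Assume that $N=N_\gamma(X)$ is finite, and put $\kappa=\sqrt{31/32}$.

\emph{One round.} Let $x$ be a finitely valued random point of $X$, and let $\sigma^2=\E\|x-\E x\|^2$. We construct a finitely valued random point $x'$ of $X$ and a label $J$ with at most $2LN$ values such that
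\begin{equation}\label{eq:round}
\big\|\E[x-x'\mid J,x']\big\|\le\gamma,\qquad\big(\E\|x'-\E[x'\mid J]\|^2\big)^{1/2}\le\kappa\sigma+\gamma .
\end{equation}

Put $\rho_s=R2^{-s}$. Starting from the law of $x$, we remove mass at the scales $s=1,\dots,L$ in turn. Suppose that the remaining measure has $N+1$ atoms $a_i$ at pairwise distances greater than $\rho_s$. They are not $\gamma$-independent, so there are convex weights $w_i\le1/2$ with $\dist(\sum_iw_ia_i,X)<\gamma$. Remove the largest possible multiple of $\sum_iw_i\delta_{a_i}$, and call it a \emph{packet}. The normalized packet has variance
\[
\tfrac12\sum_{i\ne j}w_iw_j\|a_i-a_j\|^2\ge\tfrac12\Big(1-\sum_iw_i^2\Big)\rho_s^2\ge\tfrac14\rho_s^2 .
\]
Each removal deletes an atom, so scale $s$ ends after finitely many removals. The remaining support then lies within $\rho_s$ of a set $Z_s$ of at most $N$ points. Let $Z_0$ consist of any one point of $X$.

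Let $p_s$ be the mass removed at scale $s$, and put $A=\sum_sp_s\rho_s^2$. This mass lies within $2\rho_s$ of $Z_{s-1}$, and the mass that is never removed lies within $\gamma$ of $Z_L$. So
\[
\E\dist\Big(x,\bigcup_sZ_s\Big)^2\le4A+\gamma^2 .
\]
If $A\le\sigma^2/8$, let $J$ be the nearest point of $\bigcup_sZ_s$ and let $x'=x$. Then \eqref{eq:round} holds.

Otherwise let $J$ be constant. Let $\bar x$ be obtained from $x$ by moving each packet to its barycenter and leaving the other mass in place. Then $\E[x\mid\bar x]=\bar x$, and the variance of $\bar x$ is at most $\sigma^2-A/4\le\kappa^2\sigma^2$. Choose $x'=x'(\bar x)\in X$ within $\gamma$ of $\bar x$. Again \eqref{eq:round} holds.

\emph{Iteration.} Start from a finitely valued random point $x_0$ of $X$. Obtain $(J_{t+1},x_{t+1})$ by applying one round to the law of $x_t$ given $J_1,\dots,J_t$, with fresh randomness. Let $\sigma_t^2=\E\|x_t-\E[x_t\mid J_1,\dots,J_t]\|^2$. Minkowski's inequality gives $\sigma_{t+1}\le\kappa\sigma_t+\gamma$. After $T=44L$ rounds,
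\[
\sigma_T\le R2^{-L}+\frac{\gamma}{1-\kappa}\le65\gamma .
\]
Put $J=(J_1,\dots,J_T)$. Given $(J_1,\dots,J_{t+1},x_{t+1})$, the later labels are independent of $x_t$. So \eqref{eq:round} yields $\|\E[x_t-x_{t+1}\mid J]\|\le\gamma$. Since $x_T\in X$,
\[
\E\dist\big(\E[x_0\mid J],X\big)\le T\gamma+\E\big\|\E[x_T\mid J]-x_T\big\|\le T\gamma+\sigma_T\le110L\gamma .\qedhere
\]
\end{proof}

\subsection{From splittings to the bias}

\begin{lemma}\label{lem:chain}
Let $T\ge1$ be an integer, and put $\gamma_t=R2^{-t}$ and $\epsilon=\gamma_T$. Suppose that $\Gamma\ge R^2$ and that $R\gamma_t\log h_{\gamma_t}(X)\le\Gamma$ for $1\le t\le T$. If $m\ge CT^4\Gamma/\epsilon^2$, then $b_m(X)\le7\epsilon$.
\end{lemma}

\begin{proof}
Fix $D$. Approximating $X$ by finite subsets, it suffices to prove that $\E F_S(x)\ge F^\star-7\epsilon$ for every finitely valued $x=x(S)\in X$.

For $0\le t\le T$, take a label $J_t$ with at most $h_{\gamma_t}$ values whose means $u_{t,j}=\E[x\mid J_t=j]$ satisfy $\E\dist(u_{t,J_t},X)\le\gamma_t$. We take $J_0$ constant. For given values of $x$ and of the labels, define functions of a loss $f$ by
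\[
\ell_t(f)=f(u_{t,J_t})+\langle\nabla f(u_{t,J_t}),x-u_{t,J_t}\rangle,\qquad a_t=\max_{s\le t}\ell_s,\qquad d_t=a_t-a_{t-1}.
\]
Then $f(x)-2R\le\ell_t(f)\le f(x)$. Hence $d_t\ge0$, $\sum_{t=1}^Td_t\le2R$ and $F_S(x)\ge P_ma_T$. Here $P$ and $P_m$ average over $f$ with $x$ and the labels held fixed, and $\E$ averages over the sample and the labels.

\emph{Means.} Since $\E[x-u_{t,J_t}\mid J_t]=0$, we have $\E P\ell_t=\E F(u_{t,J_t})\ge F^\star-\gamma_t$. Put $\Delta=\E Pa_T-F^\star$. It follows that
\begin{equation}\label{eq:means}
\Delta\ge-\epsilon,\qquad\E Pd_t\le\E P(a_T-\ell_{t-1})\le\Delta+2\gamma_t .
\end{equation}

\emph{Deviations.} Fix $t\ge1$ and values of $J_1,\dots,J_t$, and let $x$ range over its finitely many values. The class formed by $\ell_s$, for each $s\le t$, has Rademacher average at most
\[
R\,\E\Big\|\frac1m\sum_i\sigma_i\nabla f_i(u_{s,J_s})\Big\|\le\frac R{\sqrt m}.
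\]
By Lemma~\ref{lem:tools}(c), the class formed by $d_t$ has Rademacher average at most $(2t+1)R/\sqrt m$.

Divide each $d_t$ by $\max\{1,Pd_t/\gamma_t\}$. This increases the Rademacher average by at most $2R/\sqrt m$. Indeed, for real numbers $s_x$, factors $\theta_x\in[0,1]$ and a fixed $x^\circ$, we have $\max_x\theta_xs_x\le\max_xs_x-s_{x^\circ}+|s_{x^\circ}|$. The normalized functions take values in $[0,2R]$ and have mean at most $\gamma_t$.

Apply Lemma~\ref{lem:tools}(d) with $u=t\log h_{\gamma_t}+2T$, which satisfies $R\gamma_tu\le3T\Gamma$. The resulting bound on the deviation is
\[
O\Big(\frac{TR}{\sqrt m}+\sqrt{\frac{T\Gamma}m}+\frac{T\Gamma}{\epsilon m}\Big),
\]
which is at most $\epsilon/T$ when $C$ is large. At level $t$ there are at most $h_{\gamma_t}^t$ label tuples. So, outside an event of probability at most $Te^{-2T}\le\epsilon/R$, we have
\[
(P-P_m)d_t\le\frac\epsilon T\Big(1+\frac{Pd_t}{\gamma_t}\Big)
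\]
for all $t$ and all values of $x$ and of the labels. On the exceptional event we use $\sum_t(P-P_m)d_t\le2R$. With \eqref{eq:means} and $\gamma_t\ge\epsilon$, this gives
\[
\E(P-P_m)(a_T-a_0)\le2\epsilon+\frac\epsilon T\sum_{t=1}^T\Big(3+\frac\Delta{\gamma_t}\Big)\le5\epsilon+\max\{\Delta,0\}.
\]
The tangent point of $a_0$ is not random, so $\E(P-P_m)a_0\le R/\sqrt m\le\epsilon$. We conclude that
\[
\E F_S(x)\ge\E P_ma_T\ge F^\star+\Delta-\max\{\Delta,0\}-6\epsilon\ge F^\star-7\epsilon .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:learnable}}

Suppose that all midpoint numbers are finite. By Lemma~\ref{lem:merge} with $\gamma=R2^{-L}$ and $L\to\infty$, the splitting numbers are finite at all positive scales. Lemma~\ref{lem:chain} then gives $b_m(X)\to0$. In \eqref{eq:expected}, choose $\lambda_0$ small, then $K$ large, then $\eta$ small and the batches large. This shows that $r_m(X)\to0$.

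Conversely, let $x_1,\dots,x_N$ be $\gamma$-independent. For $V\subseteq[N]$, let $f_V$ be the distance to $\conv\{x_j:j\in V\}$, with $f_\emptyset=0$. Under $D_0$, let $V$ be uniformly random. Under $D_i$, condition it to contain $i$. Then $\KL(D_i\|D_0)\le\log2$, and the population loss $F_i$ of $D_i$ has minimum $F_i(x_i)=0$.

For $i\ne j$, let $V$ be uniform among the sets that contain $i$ and not $j$. For every $x\in X$,
\[
F_i(x)+F_j(x)\ge\tfrac12\,\E\big[f_V(x)+f_{[N]\setminus V}(x)\big]\ge\gamma .
\]
The last step holds because the midpoint of the projections of $x$ on the two hulls is a convex combination with weights at most $1/2$. Hence the events $E_i=\{F_i(A(S))<\gamma/2\}$ are disjoint, and one of them has probability at most $1/N$ under $D_0$.

If $A$ has expected excess risk at most $\gamma/4$ under every $D_i$, then $E_i$ has probability at least $1/2$ under $D_i$. Lemma~\ref{lem:tools}(a) gives $m\log2\ge\frac12\log N-\log2$, that is, $N\le4^{m+1}$. So $N_\gamma(X)=\infty$ implies $r_m(X)\ge\gamma/4$ for all $m$. \qed

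\subsection{Proof of the upper bounds in Theorem~\ref{thm:formula}}

Put $\psi=\psi_m(X)$ and $L=\lceil\log_2m\rceil$, so that $\psi\ge R/\sqrt m\ge R2^{-L}$. By \eqref{eq:psi}, $R\gamma'\log N_{\gamma'}\le m\psi^2$ whenever $\gamma'>\psi$. For $110L\psi<\gamma\le R$, apply Lemma~\ref{lem:merge} at the scale $\gamma'=\gamma/(110L)$:
\[
R\gamma\log h_\gamma\le44L\,R\gamma\big(\log(2L)+\log N_{\gamma'}\big)\le CL^2m\psi^2=:\Gamma .
\]
Let $C_1$ be a large absolute constant. If $C_1L^3\psi>R/2$, then $b_m\le R\le2C_1L^3\psi$. Otherwise choose $T\ge1$ so that $\epsilon=R2^{-T}$ lies in $[C_1L^3\psi,\,2C_1L^3\psi]$. Then $T\le L$ and $T^4\Gamma/\epsilon^2\le Cm/C_1^2$, so Lemma~\ref{lem:chain} applies. In both cases $b_m(X)=O(L^3\psi)$. Theorem~\ref{thm:bias} now gives $r_m(X)=O(L^5\psi)$; the case of a single point is trivial.

The set $Y\times B$ has diameter at most $3R$. For $v\in B$ we have $\dist((y,v),Y\times B)=\dist(y,Y)$, so $N_\gamma(Y\times B)=N_\gamma(Y)$. This gives the upper bound for the product. \qed

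\subsection{Proof of the lower bound in Theorem~\ref{thm:formula}}

By scaling, assume that $R=1$. Put $X=Y\times B$. Theorem~\ref{thm:bias} and Lemma~\ref{lem:regular} give $r_m(X)\ge c/\sqrt m$. Let $y_1,\dots,y_N$ be $\gamma$-independent in $Y$ with $N\ge2$, so that $\gamma\le1$. We must show that
\[
r_m(X)\ge c\min\big\{\gamma,\sqrt{\gamma\log(N)/m}\big\}.
\]
For $N\le384^2$ this follows from the bound $c/\sqrt m$, so assume that $N>384^2$.

\smallskip
\emph{A deterministic penalty.} Put $p=\gamma/32$. Let $\Phi$ be the distance to $\conv\{(y_i,e_i):i\in[N]\}$, where the $e_i$ are the unit vectors of $\ell_2$. For $x=(y,v)\in X$,
\begin{equation}\label{eq:large}
\Phi(x)\le2p\quad\Longrightarrow\quad v_i\ge7/16\ \text{ for some }i\in[N].
\end{equation}
Indeed, the first component of the nearest point of the hull is at distance less than $\gamma$ from $Y$. So one of its weights exceeds $1/2$, and $2p\le1/16$.

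Put $q_i(x)=\max\{v_i-1/4,0\}$. Since $q_i(x)\le v_i^2$, we have $\sum_iq_i\le1$ on $X$.

\smallskip
\emph{Creating many ties.} For $w\in[0,6p]^N$, let $G_w=\Phi+\sum_iw_iq_i$. Call $w$ \emph{admissible} if $G_w\ge p$ on $X$. By \eqref{eq:large}, the constant vector $6p$ is admissible. Choose an admissible $w$ that minimizes $\sum_iw_i$. Evaluating $G_w$ at $(y_i,e_i)$ shows that $w_i\ge4p/3$. Define
\[
U=\Big\{i\in[N]:\ \inf\{G_w(x):x\in X,\ v_i\ge7/16\}=p\Big\}.
\]
For $i\in U$ we have $\frac3{16}w_i\le p$, so $w_i<6p$. We claim that $|U|\ge N/6$.

By \eqref{eq:large}, there is $\tau\in(0,p]$ such that every $x\in X$ with $G_w(x)<p+\tau$ has $v_i\ge7/16$ for some $i\in U$. For small $t\in(0,\tau)$, the vector $w'=w+t(6\cdot\mathbf 1_U-\mathbf 1)$ lies in $[0,6p]^N$. At points with $G_w<p+\tau$, we have $G_{w'}-G_w\ge t(\frac{18}{16}-1)>0$. At all other points, $G_{w'}\ge p+\tau-t$. So $w'$ is admissible, and the minimality of $w$ gives $6|U|\ge N$.

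\smallskip
\emph{Testing.} For $V\subseteq[N]$, define
\[
f_V(y,v)=\frac15\Big(\Phi(y,v)+\max_{I\subseteq V,\ |I|\le16}\ \sum_{i\in I}(v_i-\tfrac14)\Big).
\]
This function is convex and $1$-Lipschitz. A point of $B$ has at most $16$ coordinates above $1/4$, so $5f_V=\Phi+\sum_{i\in V}q_i$ on $X$.

Under $D_0$, let $V$ contain each $j$ independently with probability $w_j$. For $i\in U$, obtain $D_i$ by lowering the probability of $i$ by
\[
\alpha=\min\big\{p,\ \sqrt{p\log(N)/(4m)}\big\}.
\]
On $X$, the population loss of $D_i$ is $(G_w-\alpha q_i)/5$. Its infimum is at most $(p-3\alpha/16)/5$, while it is at least $p/5$ wherever $v_i\le1/4$. So an output with $v_i\le1/4$ has excess risk at least $3\alpha/80$.

Fix an algorithm, and let $E_i$ be the event that its output has $v_i>1/4$. At most $16$ of these events occur together. Hence, for some $i\in U$, the event $E_i$ has probability at most $16/|U|\le96/N$ under $D_0$. Since $w_i(1-w_i)\ge p$,
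\[
\KL(D_i^m\|D_0^m)\le m\alpha^2/p\le\tfrac14\log N .
\]
If $E_i$ had probability at least $1/2$ under $D_i$, Lemma~\ref{lem:tools}(a) would give $\frac14\log N\ge\frac12\log(N/384)$. This contradicts $N>384^2$. The expected excess risk under $D_i$ is therefore at least $3\alpha/160$, as required. \qed

\begin{thebibliography}{99}
\small

\bibitem{AZ} Z. Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. In \emph{NeurIPS}, 2018.

\bibitem{Asplund} E. Asplund. \v{C}eby\v{s}ev sets in Hilbert space. \emph{Transactions of the AMS}, 144, 1969.

\bibitem{BBM} P. L. Bartlett, O. Bousquet, and S. Mendelson. Local Rademacher complexities. \emph{Annals of Statistics}, 33(4), 2005.

\bibitem{BJKM} A. Basu, H. Jiang, P. Kerger, and M. Molinaro. Information complexity of mixed-integer convex optimization. \emph{Mathematical Programming}, 210, 2025.

\bibitem{BHMZ} O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In \emph{COLT}, 2020.

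\bibitem{BL} T. Burla and R. Livni. All ERMs can fail in stochastic convex optimization: Lower bounds in linear dimension. arXiv:2602.08350, 2026.

\bibitem{CLY} D. Carmon, R. Livni, and A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. In \emph{AISTATS}, 2024.

\bibitem{CZMB} H. Cheng, Y. Zheng, M. Molinaro, and A. Basu. Sample complexity of stochastic optimization with integer variables. arXiv:2605.07239, 2026.

\bibitem{DD} D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. \emph{SIAM Journal on Optimization}, 29(1), 2019.

\bibitem{DLOR} J. A. De Loera, R. N. La Haye, D. Oliveros, and E. Rold\'an-Pensado. Beyond chance-constrained convex mixed-integer optimization: A generalized Calafiore--Campi algorithm and the notion of $S$-optimization. arXiv:1504.00076, 2015.

\bibitem{Doignon} J.-P. Doignon. Convexity in cristallographical lattices. \emph{Journal of Geometry}, 3, 1973.

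\bibitem{EH} J. Elton and T. P. Hill. Fusions of a probability distribution. \emph{Annals of Probability}, 20(1), 1992.

\bibitem{Feldman} V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. In \emph{NeurIPS}, 2016.

\bibitem{FKT} V. Feldman, T. Koren, and K. Talwar. Private stochastic convex optimization: Optimal rates in linear time. In \emph{STOC}, 2020.

\bibitem{Hoffman} A. J. Hoffman. Binding constraints and Helly numbers. \emph{Annals of the New York Academy of Sciences}, 319, 1979.

\bibitem{KSH} A. J. Kleywegt, A. Shapiro, and T. Homem-de-Mello. The sample average approximation method for stochastic discrete optimization. \emph{SIAM Journal on Optimization}, 12(2), 2002.

\bibitem{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{LVZ} M. Lubin, J. P. Vielma, and I. Zadik. Mixed-integer convex representability. \emph{Mathematics of Operations Research}, 47(1), 2022.

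\bibitem{MMW} W.-K. Mak, D. P. Morton, and R. K. Wood. Monte Carlo bounding techniques for determining solution quality in stochastic programs. \emph{Operations Research Letters}, 24, 1999.

\bibitem{NJLS} A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. \emph{SIAM Journal on Optimization}, 19(4), 2009.

\bibitem{Pinelis} I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability}, 22(4), 1994.

\bibitem{SSSS09} S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Stochastic convex optimization. In \emph{COLT}, 2009.

\bibitem{SSSS10} S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Learnability, stability and uniform convergence. \emph{Journal of Machine Learning Research}, 11, 2010.

\bibitem{YY} H. Yang and M. Yuan. Geometry, local minimax risk, and the limits of sample average approximation in linear stochastic optimization. arXiv:2611.25007, 2026.

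\end{thebibliography}

\end{document}
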